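# Mixture Models and the Size of Sum of Squares Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins and Li cluster mixtures of $k$ spherical Gaussians in $\mathbb R^d$ at separation $k^\gamma$ using Sum of Squares (SoS) proofs of degree $O(1/\gamma)$ about $\mathrm{poly}(k)\,d^{O(1/\gamma)}$ samples. Later algorithms, which do not use SoS, run in a fixed polynomial time. We ask whether SoS can catch up, and settle the question for the maximum-likelihood program, balanced $k$-means. Call $n^D$ the *size* of the degree-$D$ relaxation on $n$ samples.

- **The exponent $1/\gamma$ is necessary.** Suppose $d\ge k$, $n\ge kd^2$, and the means have norm at most $k^\gamma$. Below size $d^{\Omega(1/\gamma)}$, the relaxation has a solution that is cheaper than every balanced partition and independent of the true one. At radius $O(\sqrt{\log k})$ the bound is $d^{\Omega(\log k)}$. These lower bounds are unconditional, and they cover instances that can be solved in polynomial time.
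- **Growing degree is unnecessary.** With $d^{O(1/\gamma)}$ samples, degree six clusters any balanced mixture of sub-Gaussian distributions at separation $k^\gamma$, up to a vanishing fraction of errors. The program has no moment constraints and does not depend on $\gamma$.

Both results come from bounds on how well SoS controls the mean of a small subset of a Gaussian sample.

## 1 Introduction

We study how large an SoS relaxation must be for two problems. Throughout, $n=ks$ for integers $k\ge2$ and $s$.

1. **Clustering a separated mixture.** Given $X_i=\mu_{\sigma(i)}+g_i\in\mathbb R^d$ for $i\in[n]$, recover $\sigma$. Here $\sigma:[n]\to[k]$ is a uniformly random labeling that uses each label $s$ times. Unless we say otherwise, the $g_i$ are i.i.d. $\mathcal N(0,\mathrm{Id})$ and independent of $\sigma$.
2. **Certifying resilience.** Given $g_1,\dots,g_n$, certify that every subset of $s$ of them has a small mean.

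Hopkins and Li [HL18] base their algorithms for mixtures and for robust estimation on the second problem. Hölder's inequality and a bound on $t$-th moments give a degree-$O(t)$ proof that every such mean has norm $O(\sqrt t\,k^{1/t})$. The proof needs $d^{O(t)}$ samples. The true bound is $O(\sqrt{\log k})$, and it already holds when $n\ge kd$.

This gap produces their tradeoff between separation and running time. Liu and Li [LL22] later removed the tradeoff for spherical Gaussians by other means. They asked whether their algorithm can be viewed as finding a polynomial-size SoS proof of identifiability.

Low-order moment bounds are a poor starting point for such a proof. If $\mu_a=\Delta e_a$ and $\Delta^t\le k$, the whole mixture has sub-Gaussian moments through order $t$, up to constants. Balanced $k$-means has no such defect: its exact optimum is nearly correct at separation $C\sqrt{\log k}$ once $n\ge kd$ (Remark 6.2). We show that SoS relaxations of this statistically sound program still obey the Hopkins–Li tradeoff.

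### 1.1 Results

The variables $w_{ia}$ indicate that sample $i$ goes to cluster $a$. The axioms for a balanced partition are
$$\mathcal P=\Big\{w_{ia}^2=w_{ia},\quad w_{ia}w_{ib}=0\ (a\ne b),\quad \sum_a w_{ia}=1,\quad \sum_i w_{ia}=s\Big\}.$$
For vectors $Y=(Y_1,\dots,Y_n)$, write $M_a(Y)=\frac1s\sum_i w_{ia}Y_i$ and $\mathrm{val}(Y)=\frac1k\sum_a\|M_a(Y)\|^2$. Define two quadratic polynomials in $w$:
$$\mathrm{cost}=\frac1n\sum_i\|X_i\|^2-\mathrm{val}(X),\qquad \mathrm{err}=\frac1{ns}\sum_a\ \sum_{\sigma(i)\ne\sigma(j)}w_{ia}w_{ja}.$$
On a partition, cost is the average squared distance to the cluster mean. The quantity err is the fraction of co-clustered pairs that come from different components. Let $w^*$ be the true partition and OPT the least cost of a balanced partition.

**Mixture models.** The relevant exponent is
$$\tau=\frac{\log k}{\log(2\Delta^2/\log k)}.$$
It is $\Theta(1/\gamma)$ when $\Delta=k^\gamma$ for fixed $\gamma$, and $\Theta(\log k)$ when $\Delta=\Theta(\sqrt{\log k})$. The letters $c,C$ denote positive absolute constants.

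**Theorem 1.1 (Lower bound).** *Let $k\ge C$, $d\ge k$, $n\ge kd^2$ and $\Delta\ge\sqrt{\log k}$. Suppose $\|\mu_a\|\le\Delta$ for all $a$. Let $D\ge 2$ be even with $n^D\le d^{c\tau}$. With probability $1-O(k^{-1/2})$, some degree-$D$ pseudoexpectation $\tilde{\mathbb E}$ satisfies*
$$\mathcal P\cup\{\mathrm{cost}\le\mathrm{OPT}-\Delta^2\}$$
*and has $\tilde{\mathbb E}\,\mathrm{err}\ge1-k^{-1/2}$.*

The bound concerns $n^D$ rather than $D$ alone. The next theorem shows that this is unavoidable.

**Theorem 1.2 (Degree six suffices).** *Let $t\ge1$ be an integer and $n\ge(3d+3)^{2t}$. Suppose $\|\mu_a-\mu_b\|\ge\Delta$ for $a\ne b$. Given $\sigma$, let the $g_i$ be any independent $1$-sub-Gaussian vectors. With probability at least $0.99$, every degree-$6$ pseudoexpectation that satisfies $\mathcal P$ and has $\tilde{\mathbb E}\,\mathrm{cost}\le\mathrm{cost}(w^*)$ obeys*
$$\tilde{\mathbb E}\,\mathrm{err}\le C\,t\,k^{2/t}/\Delta^2 .$$

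Say that degree $D$ *identifies the clusters* if every degree-$D$ pseudoexpectation satisfying $\mathcal P\cup\{\mathrm{cost}\le\mathrm{cost}(w^*)\}$ has $\tilde{\mathbb E}\,\mathrm{err}\le0.01$. This is the dual form of an identifiability proof.

**Corollary 1.3.** *Let $d\ge k\ge C$ and $C\sqrt{\log k}\le\Delta\le k$. Take Gaussian components whose means have norm at most $\Delta$ and pairwise distance at least $\Delta$. Among pairs $(n,D)$ with $n\ge kd^2$, the least size $n^D$ that identifies the clusters with probability at least $1/2$ is $d^{\Theta(\tau)}$.*

For example, take $\mu_a=\Delta e_a$ with $\Delta=C\sqrt{\log k}$. The relaxation needs size $d^{\Theta(\log k)}$, yet these means can be learned in time $\mathrm{poly}(d,k)$ [DK24].

**Resilience.** Let $R_D(g)$ be the supremum of $\tilde{\mathbb E}\|\frac1s\sum_iw_ig_i\|^2$ over degree-$D$ pseudoexpectations satisfying $\{w_i^2=w_i,\ \sum_iw_i=s\}$.

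**Theorem 1.4.**

*(a) Let the $g_i$ be standard Gaussian, $k\le d^{1/100}$ and $n\ge kd^2$. Let $D\ge2$ be even and $m=\lceil1000D\log_dn\rceil$. If $m\le c\log k$, then $R_D(g)\ge c\,m\,k^{1/m}$ with probability at least $1-e^{-d^{1/4}}$.*

*(b) Let the $g_i$ be independent and $1$-sub-Gaussian, and let $n\ge(3d+3)^{2t}$ for an integer $t\geq 1$. Then $\mathbb E\sqrt{R_6(g)}\le C\sqrt t\,k^{1/t}$.*

Put $\varepsilon=1/k$. Deleting $\varepsilon n$ points moves the empirical mean by about $\varepsilon$ times their mean. So in the range of part (a), the resilience bound $\sqrt t\,\varepsilon^{1-1/t}$ behind the robust estimator of [HL18] needs size $d^{\Theta(t)}$ to certify.

**Scope.** The lower bounds concern the axioms stated above. They do not cover $k$-means strengthened by moment axioms, other encodings, or high-degree proofs with few monomials. Theorem 1.4(a) limits certificates rather than estimators. Theorem 1.2 assumes equal cluster sizes and full sub-Gaussianity, whereas [HL18] needs only finitely many certified moments.

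### 1.2 Related work

**Algorithms for mixtures.** The tradeoff of [HL18] was found concurrently in [KSS18, DKS18]. It extends to all sub-Gaussian components by [DHPT24a]. For spherical Gaussians, [LL22] runs in polynomial time at separation $(\log k)^{1/2+c}$. The algorithm of [DK24] reaches $C\sqrt{\log k}$ when all distances between means are comparable.

The closest predecessor of Theorem 1.2 is by Steurer and Tiegel [ST21]. They lower the degree of moment-based programs by adding auxiliary variables, and obtain time $(dk)^{O(t)}$. Our running time is therefore not new. What is new is that one fixed level of the plain $k$-means hierarchy achieves the whole tradeoff. Guarantees for the basic $k$-means SDP, such as [MVW17], assume separation polynomial in $k$.

**Lower bounds in other models.** Statistical query lower bounds with exponent $\Omega(1/\gamma)$ are known for Gaussian mixtures with unknown covariance [DKPZ23]. Related bounds hold for list-decodable estimation [DKS18] and for certifying sparse singular values [DHPT24b]. Low-degree lower bounds for spherical mixtures appear in [CV26]. These works do not construct pseudoexpectations. Kothari, Manohar and Zhang [KMZ22] estimate Gaussians robustly by an SoS analysis that avoids certifying resilience.

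**SoS lower bounds.** The closest predecessor of Theorem 1.1 is by Diakonikolas, Karmalkar, Pang and Potechin [DKPP24]. They treat non-Gaussian component analysis up to degree about $\sqrt{\log d}$, with a nearly sharp sample exponent. Their input is a single Gaussian and their variables describe a hidden direction. Our input is the mixture itself, our variables describe an exactly balanced partition, and our degree reaches $\Omega(\log k)$. The results are incomparable.

Davis, Díaz and Wang [DDW21] give an SoS lower bound for two clusters with unknown covariance. Lattice reduction solves the essentially noiseless form of that problem [ZSWB22]. Our instances have unit noise in every direction.

### 1.3 Organization

Section 2 explains the ideas and Section 3 collects background. Section 4 states the central lemma. Sections 5 and 6 prove the lower and upper bounds. Section 7 proves the central lemma.

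## 2 Techniques

### 2.1 A clustering that does not exist

Imagine that each cluster picks a random center $\nu\sim\mathcal N(0,\frac\beta d\mathrm{Id})$ and attracts sample $i$ with weight proportional to $e^{\langle\nu,g_i\rangle}$. Averaging over $\nu$ suggests giving a set $A$ of co-clustered samples the weight
$$\exp\Big(\frac\beta d\sum_{\{i,j\}\subseteq A}\langle g_i,g_j\rangle\Big).$$
Cluster means then appear to have squared norm about $\beta$, even when $\beta\gg\log k$. This guess is in the spirit of the Feige–Krauthgamer moments for planted clique [FK03, MPW15] and of pseudo-calibration [BHK+16].

Our positivity proof avoids graph matrices. The samples are nearly orthogonal, so we may truncate the exponential at order $m\approx D\log_dn$. The truncated exponential is an inner product on degree-$m$ polynomials, and adding a sample to $A$ acts on that space by a translation. Different labels translate in orthogonal directions, and a polynomial of low degree barely depends on most of them. Averaged over $k$ labels, the translation is therefore close to the identity whenever $(C\beta/m)^m\le k$. Inclusion–exclusion then gives positivity.

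We make cluster sizes exact using Grigoriev's knapsack functional [Gri01] on a few reserved samples. See [KOS19] for earlier work on enforcing cardinality constraints in SoS lower bounds.

### 2.2 High moments from repeated squaring

Every moment tensor of a subset is *linear* in its indicator vector, whatever the order of the moment. Jensen's inequality says that a large $j$-th moment forces a large $2j$-th moment, and this has a degree-six proof for every $j$. We take pseudoexpectations after each such step, so the degree never accumulates. As in [DKS18], Hermite polynomials remove the dependence on dimension. We pass from Gaussian to sub-Gaussian samples by Talagrand's comparison theorem, following [DHPT24a].

## 3 Preliminaries

Logarithms are natural and tensor norms are Frobenius norms. We write $y^{\underline j}=y(y-1)\cdots(y-j+1)$. A vector $g$ is *$1$-sub-Gaussian* if $\mathbb Ee^{\langle u,g\rangle}\le e^{\|u\|^2/2}$ for all $u$.

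### 3.1 The SoS proof system

A degree-$D$ pseudoexpectation is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$. It satisfies $q=0$ if $\tilde{\mathbb E}[fq]=0$, and it satisfies $q\ge0$ if $\tilde{\mathbb E}[f^2q]\ge0$. Each condition is required whenever the product has degree at most $D$. Pseudoexpectations obey Cauchy–Schwarz. We write $\equiv$ for equality modulo the axioms.

### 3.2 Standard facts

Define symmetric tensors $H_j(x)$ by $e^{\langle u,x\rangle-\|u\|^2/2}=\sum_j\langle H_j(x),u^{\otimes j}\rangle/j!$. Let $A\otimes_lA$ denote the contraction of two copies of $A$ along $l$ indices.

**Fact 3.1** ([NP12, Chapter 2]). *For a symmetric tensor $A$ of order $j$,*
$$\langle A,H_j(x)\rangle^2=\sum_{l=0}^j l!\binom jl^2\langle A\otimes_lA,\,H_{2j-2l}(x)\rangle .$$
*Under the standard Gaussian, $\mathbb E\langle A,H_j\rangle^2=j!\|A\|^2$, and $\mathbb Ep^4\le9^t(\mathbb Ep^2)^2$ for polynomials $p$ of degree at most $t$.*

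**Fact 3.2** (Talagrand; see [Ver18, §8.6]). *If $Y$ is $1$-sub-Gaussian and $Z$ is standard Gaussian in the same dimension, then $\mathbb E\,N(Y)\le C\,\mathbb E\,N(Z)$ for every seminorm $N$.*

For $x\in\{0,1\}^N$ let $|x|=\sum_ix_i$. The knapsack functional is the linear map on functions of $x$ given by
$$K_y\Big[\prod_{i\in B}x_i\Big]=y^{\underline{|B|}}\big/N^{\underline{|B|}}.$$
Its values are polynomials in $y$. For $y\in\{0,\dots,N\}$ it is the average over $\{|x|=y\}$. By interpolation, $K_y[|x|f]=yK_y[f]$ whenever $\deg f<N$.

**Fact 3.3** (Blekherman, see [LPWY16, Appendix B]; Filmus [Fil16]). *There is a family of homogeneous multilinear polynomials $\chi$ of degree at most $N/2$ with the following properties.*

1. *For $e\le N/2$, the functions $|x|^l\chi$ with $l+\deg\chi\le e$ span the functions of degree at most $e$ on $\{0,1\}^N$.*
2. *$K_y[\chi\chi']=0$ for $\chi\ne\chi'$, and $K_y[\chi^2]=y^{\underline j}(N-y)^{\underline j}$, where $j=\deg\chi$.*

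## 4 Pseudo-clusters in Gaussian noise

Both lower bounds follow from one lemma, proved in Section 7.

**Lemma 4.1.** *There is an absolute constant $C_0$ such that the following holds. Let $k\le d^{1/100}$, $s\ge d^2$ and $n=ks$. Let positive integers $D,m$ and a real number $\beta$ satisfy*
$$1000D\log_dn\le m\le\beta,\qquad (C_0\beta/m)^m\le k .$$
*With probability at least $1-e^{-d^{1/4}}$ over standard Gaussian $g_1,\dots,g_n$, some degree-$2D$ pseudoexpectation satisfies $\mathcal P$ and has $\tilde{\mathbb E}\|M_a(g)\|^2\ge\beta/300$ for every $a<k$.*

*Proof of Theorem 1.4(a).* Take $\beta=mk^{1/m}/C_0$. This is at least $m$ when $m\le\log k/\log C_0$. Apply the lemma and keep only the variables $w_{i1}$. ∎

## 5 Mixture models: the lower bound

We apply Lemma 4.1 to the noise alone, separately in many small groups of clusters. Independence between the groups turns a large expected objective into an inequality that holds as an axiom. The next lemma makes this step precise.

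**Lemma 5.1.** *Let $D\geq 2$ be even. Let $\tilde{\mathbb E}$ be the product of degree-$2D$ pseudoexpectations $\tilde{\mathbb E}_1,\dots,\tilde{\mathbb E}_L$ on disjoint sets of variables. Let $Q_b$ be a quadratic in the $b$-th set such that $0\le\tilde{\mathbb E}_b[f^2Q_b]\le B\,\tilde{\mathbb E}_b[f^2]$ whenever $\deg f\le D/2$. Then every $f$ of degree at most $D/2$ obeys*
$$\Big|\tilde{\mathbb E}\Big[f^2\sum_b(Q_b-\tilde{\mathbb E}Q_b)\Big]\Big|\le2B\sqrt{LD}\;\tilde{\mathbb E}f^2 .$$

### 5.1 Proof of Theorem 1.1

**Parameters.** Put $k_0=\lfloor k^{1/200}\rfloor$, $\beta=10^4\Delta^2$ and $m=\lceil1000c\tau\rceil$. The hypothesis gives $c\tau\ge D\log_dn\ge4$. Hence $1000D\log_dn\le m\le c'\tau$, where $c'=2000c$. For small $c$ we also have $c'\tau\le\log k\le\beta$.

Let $y=2\Delta^2/\log k\ge2$. The function $m\log(C_0\beta/m)$ increases on $(0,\beta]$, so
$$m\log\frac{C_0\beta}m\le\frac{c'\log k}{\log y}\log\frac{10^4C_0\,y\log y}{2c'}\le c'\Big(2+2\log\frac{10^4C_0}{c'}\Big)\log k\le\log k_0$$
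when $c$ is small enough.

Split $[k]$ into $L\le k$ groups, each of size between $k_0$ and $2k_0$. Split $[n]$ into corresponding fixed sets, giving a group of $k_b$ labels $n_b=k_bs$ samples.

**Deterministic conditions.** We assume the following.

- (D1) The conclusion of Lemma 4.1 holds in each group.
- (D2) In each group, $\sum_i g_ig_i^\top\preceq2n_b\,\mathrm{Id}$.
- (D3) Every set of $s$ noise vectors has mean of norm at most $2\sqrt{\log k}$.

By Lemma 4.1 and the usual bound on Gaussian singular values, (D1) or (D2) fails with probability $O(ke^{-d^{1/4}})$. For (D3), the mean of a fixed set exceeds $\sqrt{d/s}+\sqrt{2\log k+4}$ in norm with probability at most $e^{-s(\log k+2)}$. There are at most $(ek)^s$ sets, so (D3) fails with probability at most $e^{-s}$.

**The pseudoexpectation.** Let $\tilde{\mathbb E}$ be the product of the pseudoexpectations from (D1). Set $w_{ia}=0$ when $i$ and $a$ belong to different groups. Tensor products of positive semidefinite forms are positive semidefinite, so $\tilde{\mathbb E}$ is a degree-$2D$ pseudoexpectation. It satisfies $\mathcal P$.

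**Cost.** Let $Q_b$ be the sum of $\|M_a(g)\|^2$ over the labels of group $b$. By (D2), within that group
$$2n_bs^{-2}\sum_iw_{ia}^2-\|M_a(g)\|^2$$
is a sum of squares of linear forms. Its first term is $\equiv2k_b$. So Lemma 5.1 applies with $B=8k_0^2$.

By (D1), $\tilde{\mathbb E}\,\mathrm{val}(g)\ge\beta/400$. Since $D\le\log k$, we have $2B\sqrt{LD}/k\le1$. Thus, for $\deg f\le D/2-1$,
$$\tilde{\mathbb E}[f^2\,\mathrm{val}(g)]\ge(\beta/400-1)\,\tilde{\mathbb E}f^2 .$$
Write $\mu$ for the list $(\mu_{\sigma(i)})_i$. We have
$$\|M_a(X)\|^2=\tfrac12\|M_a(g)\|^2-\|M_a(\mu)\|^2+\tfrac12\|M_a(g)+2M_a(\mu)\|^2,$$
$$\Delta^2-\|M_a(\mu)\|^2\equiv s^{-2}\sum_{i,j}\big(\Delta^2-\langle\mu_{\sigma(i)},\mu_{\sigma(j)}\rangle\big)(w_{ia}w_{ja})^2 .$$
The coefficients in the last sum are nonnegative. After multiplication by $f^2$, all degrees are at most $D+2\le 2D$. Therefore
$$\tilde{\mathbb E}[f^2\,\mathrm{val}(X)]\ge\big(\beta/800-\tfrac12-\Delta^2\big)\tilde{\mathbb E}f^2\ge10\Delta^2\,\tilde{\mathbb E}f^2 .$$
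By (D3), every actual balanced partition has $\mathrm{val}(X)\le(\Delta+2\sqrt{\log k})^2\le9\Delta^2$. So $\tilde{\mathbb E}$, restricted to degree $D$, satisfies $\mathrm{cost}\le\mathrm{OPT}-\Delta^2$.

**Error.** The numbers
$$P_{ij}=\frac1{ns}\tilde{\mathbb E}\sum_aw_{ia}w_{ja}\tag{1}$$
form a symmetric probability distribution on pairs, with uniform marginals and diagonal mass $1/s$. They depend only on $g$, so they are independent of $\sigma$. Hence $1-\tilde{\mathbb E}\,\mathrm{err}=\sum_{\sigma(i)=\sigma(j)}P_{ij}$ has expectation at most $1/s+1/k\le2/k$ over $\sigma$. Markov's inequality finishes the proof. ∎

### 5.2 Proof of Lemma 5.1

Let $\mathcal H_b$ be the space of polynomials of degree at most $D/2$ in the $b$-th set of variables, with inner product $\tilde{\mathbb E}_b[ff']$, modulo null vectors. The form $\tilde{\mathbb E}_b[ff'(Q_b-\tilde{\mathbb E}Q_b)]$ defines a symmetric operator $Y_b$ on $\mathcal H_b$. It has $\|Y_b\|\le B$ and $\langle1,Y_b1\rangle=0$.

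Let $N_b$ be the projection onto the orthogonal complement of $1$. View both operators as acting on $\bigotimes_b\mathcal H_b$. Then $(I-N_b)Y_b(I-N_b)=0$, so
$$|\langle f,Y_bf\rangle|\le2B\|N_bf\|\|f\|.$$
Each monomial of $f$ involves at most $D$ sets of variables. So $f$ lies in the eigenspaces of $\sum_bN_b$ with eigenvalue at most $D$, and $\sum_b\|N_bf\|^2\le D\|f\|^2$. Sum over $b$ and apply Cauchy–Schwarz. ∎

## 6 Mixture models: analysis of the degree-six relaxation

The key lemma is deterministic. Let $\Lambda\ge1$ be the least number such that
$$\frac1n\sum_ip(g_i)^2\le\Lambda\,\mathbb E_{Z\sim\mathcal N(0,\mathrm{Id})}\,p(Z)^2$$
for all polynomials $p$ of degree at most $t$.

**Lemma 6.1.** $R_6(g)\le28\,t\,(k\Lambda)^{2/t}$.

### 6.1 Proofs of the upper bounds

*Proof of Theorem 1.4(b).* First let the $g_i$ be Gaussian. Take an orthonormal basis of the polynomials of degree at most $t$. It has at most $(d+1)^t$ elements. Let $\Sigma$ be its empirical Gram matrix. By Fact 3.1 each entry of $\Sigma$ has variance at most $9^t/n$, so
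$$\mathbb E\Lambda\le1+\mathbb E\|\Sigma-\mathrm{Id}\|_F\le1+(3d+3)^t/\sqrt n\le2 .$$
Lemma 6.1 and Jensen's inequality give $\mathbb E\sqrt{R_6(g)}\le\sqrt{28t}\,(2k)^{1/t}$.

The function $\sqrt{R_6}$ is a finite supremum of seminorms on $\mathbb R^{nd}$, so it is a seminorm. A concatenation of independent $1$-sub-Gaussian vectors is $1$-sub-Gaussian. Fact 3.2 now gives the general case. ∎

*Proof of Theorem 1.2.* Let $\rho_i=\max_{a\ne b}|\langle g_i,\mu_a-\mu_b\rangle|/\|\mu_a-\mu_b\|$ and $\rho^2=\frac1n\sum_i\rho_i^2$. A sub-Gaussian union bound gives $\mathbb E\rho^2\le C\log k\le Ctk^{2/t}$. By Markov's inequality and Theorem 1.4(b), with probability $0.99$ both $\rho^2$ and $R_6(g)$ are $O(tk^{2/t})$.

Given $\tilde{\mathbb E}$, draw $(i,j)$ from the distribution $P$ in (1). Put $V=\mathbb E_P\|\mu_{\sigma(i)}-\mu_{\sigma(j)}\|^2$ and $\nu=\frac1n\sum_i\|g_i\|^2$. Since $P$ is symmetric with uniform marginals,
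$$\begin{aligned}2\,\tilde{\mathbb E}\,\mathrm{cost}=\mathbb E_P\|X_i-X_j\|^2&=V+4\,\mathbb E_P\langle\mu_{\sigma(i)}-\mu_{\sigma(j)},g_i\rangle+2\nu-2\,\tilde{\mathbb E}\,\mathrm{val}(g)\\&\ge V-4\rho\sqrt V+2\nu-2R_6(g).\end{aligned}$$
On the other hand, $\tilde{\mathbb E}\,\mathrm{cost}\le\mathrm{cost}(w^*)\le\nu$. Thus $V\le4\rho\sqrt V+2R_6(g)$, which gives $V\le16\rho^2+4R_6(g)$. Finally, $V\ge\Delta^2\,\tilde{\mathbb E}\,\mathrm{err}$. ∎

*Proof of Corollary 1.3.* Theorem 1.1 gives the lower bound. For the upper bound, let $y=2\Delta^2/\log k$ and $t=\lceil4\tau\rceil$. Since $\Delta\le k$, we have $\tau\ge1/2$ and $t=O(\tau)$. For large $y$, we have $t\le\log k$ and $k^{2/t}\le\sqrt y$. So $tk^{2/t}/\Delta^2\le2/\sqrt y$, and Theorem 1.2 applies with $n=d^{O(\tau)}$. ∎

**Remark 6.2 (Exact $k$-means and rounding).** For actual partitions and Gaussian noise, (D3) replaces $R_6(g)$ by $O(\log k)$ in the proof above. So exact balanced $k$-means has error $O(\log k/\Delta^2)$ once $s\ge d$.

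To round a pseudoexpectation, note that the matrix $nsP$ has entries in $[0,1]$ and row sums $s$. On average over $i$, row $i$ is at $\ell_1$ distance $2s\,\tilde{\mathbb E}\,\mathrm{err}$ from the indicator of the true cluster of $i$. Thresholding at $1/2$ recovers that cluster with at most $4s\,\tilde{\mathbb E}\,\mathrm{err}$ mistakes on average.

### 6.2 Proof of Lemma 6.1

Fix $\tilde{\mathbb E}$. Let $h_j=\frac1s\sum_iw_iH_j(g_i)$, which is linear in $w$, and let $a_j=(\tilde{\mathbb E}\|h_j\|^2)^{1/2}$. Then $a_0=1$, and we must bound $a_1^2$.

**A crude bound.** For $j\le t$, the map $w\mapsto\sum_iw_iH_j(g_i)$ has squared operator norm at most $n\Lambda j!$. This follows from Fact 3.1 and the definition of $\Lambda$. Since $\tilde{\mathbb E}\sum_iw_i^2=s$,
$$a_j^2\le k\Lambda\,j!.\tag{2}$$

**The squaring step.** Let $p_i=\langle h_j,H_j(g_i)\rangle$, a linear form in $w$. Then $\frac1s\sum_iw_ip_i=\|h_j\|^2$. In degree six,
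$$\frac1s\sum_iw_ip_i^2-\|h_j\|^4\equiv\frac1{2s^2}\sum_{i,i'}\big(w_iw_{i'}(p_i-p_{i'})\big)^2 .$$
Expanding $p_i^2$ by Fact 3.1 gives
$$\tilde{\mathbb E}\|h_j\|^4\le\sum_{l=0}^jl!\binom jl^2\tilde{\mathbb E}\langle h_j\otimes_lh_j,\,h_{2j-2l}\rangle .$$
The polynomial $\|A\|^4-\|A\otimes_lA\|^2$ is a sum of squares, by Lagrange's identity applied to each entry of the contraction. So each pseudoexpectation on the right is at most $(\tilde{\mathbb E}\|h_j\|^4)^{1/2}a_{2j-2l}$. Cancel the common factor, and use $a_j^2\le(\tilde{\mathbb E}\|h_j\|^4)^{1/2}$ and $l!\binom jl^2\le j^{2l}/l!$. We obtain
$$a_j^2\le\sum_{l=0}^j\frac{j^{2l}}{l!}\,a_{2j-2l}.\tag{3}$$

**Solving the recursion.** Let $\Gamma=\max_{1\le j\le t}a_j^{1/j}e^{j/t}$, and let $j$ attain the maximum. We may assume $\Gamma>0$. Then $a_i\le\Gamma^ie^{-i^2/t}$ for $0\le i\le t$, with equality at $i=j$.

If $2j>t$, then (2) gives $\Gamma^2\le e^2t(k\Lambda)^{2/t}$.

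If $2j\le t$, then $(2j-2l)^2\ge4j^2-4tl$, and (3) gives
$$\Gamma^{2j}e^{-2j^2/t}\le\Gamma^{2j}e^{-4j^2/t}\exp(e^4j^2/\Gamma^2).$$
Hence $\Gamma^2\le e^4t/2\le28t$.

In both cases $a_1^2\le\Gamma^2\le28t(k\Lambda)^{2/t}$. ∎

## 7 Constructing the pseudo-clusters

We now prove Lemma 4.1. Set
$$\ell=k-1,\qquad r=\lfloor s/k\rfloor,\qquad\alpha=\frac1{2\ell},\qquad\theta=d^{-1/4}.$$
The hypotheses give $m\ge2000D$, $C_0^m\le k\le d^{1/100}$ and $\beta\le mk^{1/m}$. By choosing $C_0$ large, we may assume that $k$ and $d$ exceed any fixed constant, that $m\le\log k$, and that $16m^2\beta\le d^{1/12}$.

Split $[n]$ into fixed *blocks* $I_1,\dots,I_\ell$ of size $s-r$, *reservoirs* $J_1,\dots,J_\ell$ of size $2r$, and a remainder $J_0$ of size $s-\ell r$. Let $I=\bigcup_aI_a$.

**Deterministic conditions.** Since $n\le d^{\log d}$ and $s\ge d^2$, standard Gaussian tail bounds give the following with probability at least $1-e^{-d^{1/4}}$.

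- (E1) $d/2\le\|g_i\|^2\le2d$ for all $i$, and $|\langle g_i,g_j\rangle|\le d^{2/3}$ for $i\ne j$.
- (E2) $\sum_{i\in I_a\cup J_a}g_ig_i^\top\preceq2(s+r)\,\mathrm{Id}$ for every $a\in[\ell]$.

### 7.1 The construction

**Partial labelings.** A partial labeling is a set $A$ of pairs $(i,a)\in I\times[\ell]$ with distinct first coordinates. Its domain $\operatorname{dom}A$ is the set of these coordinates. Let $z_{ia}$ be the function on partial labelings that indicates whether $(i,a)$ is present.

The monomials $z_A=\prod_{(i,a)\in A}z_{ia}$ form a basis of all functions on partial labelings. For $f=\sum_Af_Az_A$, put $\|f\|_1=\sum_A|f_A|$. This norm is submultiplicative.

Let $v_{ia}=\sqrt{\beta/d}\;g_i\otimes e_a\in\mathbb R^{d\ell}$ and $v_A=\sum_{p\in A}v_p$. Define $E(A)$, $\lambda(A)$ and a linear functional $\mathcal L$ by
$$E(A)=\sum_{\{p,p'\}\subseteq A}\langle v_p,v_{p'}\rangle,\qquad\mathcal L[z_A]=\lambda(A)=\alpha^{|A|}e^{E(A)},$$
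where the sum is over pairs of distinct elements. By (E1), a sum of at most $16m^2$ inner products $\langle v_{ia},v_{jb}\rangle$ with $i\ne j$ has absolute value at most
$$16m^2\beta d^{-1/3}\le\theta.\tag{4}$$
Let $\mathcal U$ denote the average over all partial labelings of size at most $D$.

**From partial labelings to partitions.** Introduce a Boolean variable $x_i$ for each reservoir sample. Define $w$ as an affine function of $(z,x)$ by three rules.

- A sample $i\in I_a$ goes to cluster $b$ if $z_{ib}=1$. If it has no label, it goes to cluster $a$.
- A sample $i\in J_a$ goes to cluster $a$ if $x_i=1$, and otherwise to cluster $k$.
- The samples in $J_0$ go to cluster $k$.

For $a\le\ell$, cluster $a$ then has size $s-r+\delta_a+\sum_{i\in J_a}x_i$, where
$$\delta_a=\sum_{i\in I}z_{ia}-\sum_{i\in I_a}\sum_bz_{ib}.$$
Let $K$ apply the knapsack functional to each reservoir $J_a$, with $N=2r$ and $y=r-\delta_a$. It maps functions of $(z,x)$ to functions of $z$. Define
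$$\tilde{\mathbb E}f=\tfrac12(\mathcal L+\mathcal U)[Kf].$$

Clearly $\tilde{\mathbb E}1=1$. The first three families of axioms in $\mathcal P$ hold pointwise in $(z,x)$. The size axiom for $a\le\ell$ follows from $K_y[|x|f]=yK_y[f]$. The size axiom for cluster $k$ follows from the others.

### 7.2 Proof of Lemma 4.1

Positivity rests on two lemmas. The first says that $\mathcal L$ is almost positive. The second says that the counts $\delta_a$ are negligible compared with $r$. A *small form* is a function $h=\eta\,\delta_a$ with $|\eta|\le2/r$. It has $\|h\|_1\le2\ell|I|/r\le\kappa$, where $\kappa=4k^3$.

**Lemma 7.1.** *If $\deg f\le2m$, then $\mathcal L[f^2]\ge-\theta^m\|f\|_1^2$.*

**Lemma 7.2.** *If $|A|\le m$ and $h_1,\dots,h_u$ are small forms with $u\le2m$, then $|\mathcal L[z_Ah_1\cdots h_u]|\le2d^{-0.09u}$.*

**Positivity.** Let $f(z,x)$ have degree at most $D$. Expand it in each reservoir using Fact 3.3. This shows that $K[f^2]$ is a sum of terms
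$$p(z)^2\prod_a(r-\delta_a)^{\underline{j_a}}\,(r+\delta_a)^{\underline{j_a}},\qquad\deg p\le D,\quad\sum_aj_a\le D .$$
Since $D\le r/2$, the product is a positive multiple of $\omega=\prod_{l=1}^{2D}(1+h_l)$ for some small forms $h_l$, possibly zero. It suffices to show that $(\mathcal L+\mathcal U)[p^2\omega]\ge0$.

Treat the $h_l$ as formal variables, and let $\psi$ be the Taylor polynomial of $\sqrt\omega$ of total degree $m$. The absolute values of the Taylor coefficients of $\sqrt{1+h}$ sum to $2$. Hence those of $\psi$ sum to at most $2^{2D}\le2^m$. As a function of $z$, it has $\|\psi\|_1\le(2\kappa)^m$.

The difference $\psi^2-\omega$ contains only monomials of degree between $m+1$ and $2m$ in the $h_l$. Their coefficients have total absolute value at most $4^m$. Apply Lemma 7.1 to $p\psi$ and Lemma 7.2 to these monomials:
$$\mathcal L[p^2\omega]\ge-\big((4\kappa^2\theta)^m+2\cdot4^md^{-0.09m}\big)\|p\|_1^2\ge-d^{-0.08m}\|p\|_1^2 .$$

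The support of $\mathcal U$ has $M\le n^{2D}$ points. On it $|\delta_a|\le D$, so $\omega\ge1/2$. Möbius inversion gives $p_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}p(B)$. Hence $|p|\ge\|p\|_1/(2^DM)$ at some point of the support, and
$$\mathcal U[p^2\omega]\ge\frac{\|p\|_1^2}{2\cdot4^DM^3}\ge n^{-7D}\|p\|_1^2\ge d^{-0.007m}\|p\|_1^2 .$$
This outweighs the negative contribution of $\mathcal L$. So $\tilde{\mathbb E}f^2\ge0$.

**Cluster means.** Fix $a\le\ell$, and write $G_{ij}=\langle g_i,g_j\rangle$ for $i,j\in I$. The matrix $G$ is positive semidefinite with rank at most $d$. By (E1),
$$\sum_{i\ne j}G_{ij}^2\ge(\operatorname{tr}G)^2/d-4|I|d^2\ge|I|^2d/5 .$$
Let $S=\sum_{i\in I}z_{ia}g_i$. Using $x(e^x-1)\ge x^2/2$ for $|x|\le1$,
$$\mathcal L\|S\|^2\ge\alpha^2\Big\|\sum_{i\in I}g_i\Big\|^2+\alpha^2\sum_{i\ne j}G_{ij}\big(e^{\beta G_{ij}/d}-1\big)\ge\frac{\beta(\alpha|I|)^2}{10}=\frac{\beta(s-r)^2}{40}.$$
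Hence $\tilde{\mathbb E}\|S\|^2\ge\beta s^2/100$.

The rest of the cluster is $S'=sM_a(g)-S=\sum_{i\in I_a\cup J_a}b_ig_i$, where each $b_i$ is a Boolean affine function of $(z,x)$. By (E2), $\tilde{\mathbb E}\|S'\|^2\le2(s+r)^2\le3s^2$. The inequality $\|S+S'\|^2\ge\frac12\|S\|^2-\|S'\|^2$ has a degree-two proof. Since $\beta\ge2000$,
$$\tilde{\mathbb E}\|M_a(g)\|^2\ge\beta/200-3\ge\beta/300 .\qquad∎$$

### 7.3 Proof of Lemma 7.1

**Translations.** Let $\mathcal F$ be the space of polynomials of degree at most $m$ in $\xi\in\mathbb R^{d\ell}$. Give it the rotation-invariant inner product in which the monomials $\prod_i\xi_i^{n_i}/\sqrt{n_i!}$ are orthonormal. Put $\phi(v)=\sum_{j\le m}\langle v,\xi\rangle^j/j!$. Then
$$\langle p,\phi(v)\rangle=p(v),\qquad\langle\phi(v),\phi(v')\rangle=\sum_{j\le m}\frac{\langle v,v'\rangle^j}{j!}.$$
Let $\mathcal T_v$ be the adjoint of the translation $p\mapsto p(\cdot+v)$. These operators commute, and $\mathcal T_v\phi(v')=\phi(v+v')$.

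Fix a sample $i$. The vectors $v_{i1},\dots,v_{i\ell}$ have norm at most $\sqrt{2\beta}$ and orthonormal directions $u_1,\dots,u_\ell$. After a rotation, the monomial basis shows that $\sum_a\|\partial_{u_a}p\|^2\le m\|p\|^2$. In particular each $\partial_{u_a}$ has norm at most $\sqrt m$. By Taylor's formula,
$$\|p(\cdot+v_{ia})-p\|\le\frac{\|\partial_{u_a}p\|}{\sqrt m}\sum_{j=1}^m\frac{(2\beta m)^{j/2}}{j!}\le\frac{\|\partial_{u_a}p\|}{\sqrt m}\Big(\frac{2e^2\beta}m\Big)^{m/2}.$$
The last step uses $\sum_{j\le m}x^j/j!\le(ex/m)^m$ for $x\ge m$. Square, average over $a$, and use $(C_0\beta/m)^m\le k$:
$$\frac1\ell\sum_a\|(\mathcal T_{v_{ia}}^*-\mathrm{Id})p\|^2\le\zeta^2\|p\|^2,\qquad\zeta=2(15/C_0)^{m/2}.\tag{5}$$

**Truncation.** For a set of samples $U$, write $A_U$ for the restriction of $A$ to $U$ and $A-U$ for the rest of $A$. For $U\subseteq\operatorname{dom}A\cap\operatorname{dom}B$, define
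$$q_U(A,B)=\mathbf 1[A_U=B_U]\,\frac{\lambda(A)\lambda(B)}{\lambda(A_U)}\,\big\langle\phi(v_{A-U}),\phi(v_{B-U})\big\rangle .$$
Let $|A|,|B|\le2m$ and $S=\operatorname{dom}A\cap\operatorname{dom}B$. If $A_S\ne B_S$, then $\mathcal L[z_Az_B]$ and $q_S(A,B)$ both vanish. Otherwise
$$\mathcal L[z_Az_B]=\lambda(A\cup B)=\frac{\lambda(A)\lambda(B)}{\lambda(A_S)}\,e^{\langle v_{A-S},\,v_{B-S}\rangle}.$$
The labelings $A-S$ and $B-S$ have disjoint domains. By (4), the exponent is at most $\theta$ in absolute value and the prefactor is at most $e^{2\theta}$. Therefore
$$|\mathcal L[z_Az_B]-q_S(A,B)|\le\theta^m .$$
It remains to prove that $\sum_{A,B}f_Af_B\,q_S(A,B)\ge0$, where $S$ depends on $A$ and $B$ as above.

**Inclusion–exclusion.** We have $q_S=\sum_{T\subseteq S}\sum_{U\subseteq T}(-1)^{|T\setminus U|}q_U$. So it suffices to show, for each set $T$ of at most $2m$ samples, that
$$\sum_{U\subseteq T}(-1)^{|T\setminus U|}Q_U\ge0,\qquad Q_U=\sum_{\operatorname{dom}A\supseteq T,\ \operatorname{dom}B\supseteq T}f_Af_B\,q_U(A,B).\tag{6}$$
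Fix $T$, and define $F:[\ell]^T\to\mathcal F$ by
$$F(c)=\ell^{|T|}\sum_{A:\,A_T=c}f_A\lambda(A)\phi(v_{A-T}).$$
Give such functions the norm $\|F\|^2=\mathbb E_c\|F(c)\|^2$, with $c$ uniform. For $i\in T$, define two operators on them:
$$(P_iF)(c)=\frac1\ell\sum_aF(c^{i\to a}),\qquad(W_iF)(c)=\frac1\ell\sum_a\mathcal T_{v_{ia}}F(c^{i\to a}).$$
Here $c^{i\to a}$ is $c$ with the label of $i$ replaced by $a$. The $P_i$ are commuting orthogonal projections. By (5), duality and Cauchy–Schwarz, $\|W_i-P_i\|\le\zeta$. Write $P_V$ and $W_V$ for the products over $i\in V$.

For a labeling $c_U$ of $U$,
$$\sum_{\operatorname{dom}A\supseteq T,\ A_U=c_U}f_A\lambda(A)\phi(v_{A-U})=\ell^{-|U|}\,(W_{T\setminus U}F)(c).$$
Take the squared norm, divide by $\lambda(c_U)$, and sum over $c_U$. Since $\alpha\ell=1/2$, this gives
$$Q_U=2^{|U|}\;\mathbb E_c\Big[e^{-E(c_U)}\big\|(W_{T\setminus U}F)(c)\big\|^2\Big].$$
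Now $\|W_V-P_V\|\le(1+\zeta)^{2m}-1\le4m\zeta\le1$, and $|e^{-E(c_U)}-1|\le2\theta$. Hence
$$\Big|Q_U-2^{|U|}\langle F,P_{T\setminus U}F\rangle\Big|\le2^{|U|}(12m\zeta+8\theta)\|F\|^2 .$$
In (6), the main terms add up to
$$\Big\langle F,\prod_{i\in T}(2\,\mathrm{Id}-P_i)F\Big\rangle\ge\|F\|^2 .$$
The errors add up to at most $9^m(12m\zeta+8\theta)\|F\|^2$. For large $C_0$ this is at most $\|F\|^2$, by the value of $\zeta$ and because $9^m\le d^{1/100}$. This proves (6). ∎

### 7.4 Proof of Lemma 7.2

The coefficients of $\delta_a$ lie in $\{0,\pm1\}$ and sum to zero. So each small form is a combination of the centered variables $z_{ib}-\alpha$, with coefficients of absolute value at most $2/r$. Therefore
$$|\mathcal L[z_Ah_1\cdots h_u]|\le\kappa^u\;\mathbb E\,\Big|\mathcal L\Big[z_A\prod_{l\le u}(z_{i_la_l}-\alpha)\Big]\Big|,$$
where the pairs $(i_l,a_l)$ are independent and uniform in $I\times[\ell]$.

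Call position $l$ *fresh* if $i_l$ occurs neither in $\operatorname{dom}A$ nor at another position. Let $F$ be the set of fresh pairs. Multiply out $z_A$ and the factors that are not fresh. This gives at most $2^{u-|F|}$ monomials $z_B$, with coefficients of absolute value at most $1$. For each of them,
$$\mathcal L\Big[z_B\prod_{p\in F}(z_p-\alpha)\Big]=\alpha^{|B|+|F|}\sum_{U\subseteq F}(-1)^{|F\setminus U|}e^{E(B\cup U)} .$$
The quantity $E(B\cup U)$ is a quadratic polynomial in the indicator vector of $U$. So the alternating sum annihilates every term of order less than $|F|/2$ in the exponential series. By (4), what remains is at most $2^{|F|+1}\theta^{|F|/2}$ in absolute value. The quantity inside the expectation is therefore at most $2^{u+1}\theta^{|F|/2}$.

Call $l$ a *collision* if $i_l\in\operatorname{dom}A\cup\{i_1,\dots,i_{l-1}\}$, and let $Z$ count the collisions. Then $|F|\ge u-2Z$. Given the earlier positions, a collision has probability at most $3m/|I|\le\theta$. Hence $\mathbb E\,\theta^{-Z}\le2^u$. Altogether,
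$$|\mathcal L[z_Ah_1\cdots h_u]|\le2\big(4\kappa\sqrt\theta\big)^u\le2\big(16d^{-0.095}\big)^u\le2d^{-0.09u}.\qquad∎$$

## References

- [BHK+16] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. FOCS 2016.
- [CV26] A. Carpentier, N. Verzelen. Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.
- [DDW21] D. Davis, M. Díaz, K. Wang. Clustering a mixture of Gaussians with unknown covariance. Preprint, 2021.
- [DHPT24a] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.
- [DHPT24b] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. Preprint, 2024.
- [DK24] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
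- [DKPP24] I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. FOCS 2024.
- [DKPZ23] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. SQ lower bounds for learning bounded covariance GMMs. arXiv:2306.13057.
- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
- [Fil16] Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. Electron. J. Combin., 2016.
- [FK03] U. Feige, R. Krauthgamer. The probable value of the Lovász–Schrijver relaxations for maximum independent set. SIAM J. Comput., 2003.
- [Gri01] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. Comput. Complexity, 2001.
- [HL18] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.
- [KMZ22] P. Kothari, P. Manohar, B. Zhang. Polynomial-time sum-of-squares can robustly estimate mean and covariance of Gaussians optimally. ALT 2022.
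- [KOS19] P. Kothari, R. O'Donnell, T. Schramm. SOS lower bounds with hard constraints: think global, act local. ITCS 2019.
- [KSS18] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
- [LL22] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.
- [LPWY16] T. Lee, A. Prakash, R. de Wolf, H. Yuen. On the sum-of-squares degree of symmetric quadratic functions. CCC 2016.
- [MPW15] R. Meka, A. Potechin, A. Wigderson. Sum-of-squares lower bounds for planted clique. STOC 2015.
- [MVW17] D. Mixon, S. Villar, R. Ward. Clustering subgaussian mixtures by semidefinite programming. Inf. Inference, 2017.
- [NP12] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge, 2012.
- [ST21] D. Steurer, S. Tiegel. SoS degree reduction with applications to clustering and robust moment estimation. SODA 2021.
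- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.
- [ZSWB22] I. Zadik, M. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022.
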